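\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Hel}{D_{\mathrm{Hell}}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}
\title{\bf Optimal degree of polynomial likelihood approximation with q-Gaussian priors in linear Bayesian inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Spectral likelihood methods approximate the posterior by a polynomial times the prior. We determine the order of the total degree that this requires, for every linear inverse problem with Gaussian noise and independent standard q-Gaussian parameters, where $-1<q_*\le q\le1$. Let $L_i$ be the column lengths of the whitened forward matrix, and let
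\[
S=\sum_i\min\Big\{L_i^2,\ \frac{2L_i}{\sqrt{1-q}}\Big\}.
\]
The least degree $N$ that reaches a fixed error $\epsilon\in(0,1)$ satisfies $1+N\asymp1+S$. The error is the total variation distance, the Hellinger distance or the Kullback--Leibler divergence, capped at one and averaged over the data. The constants depend only on $\epsilon$ and $q_*$. The lower bound holds for arbitrary data-dependent polynomials, and in total variation they may change sign. The Hellinger upper bound extends to nonlinear forward maps with coordinatewise Lipschitz constants $L_i$.

\noindent\textbf{Key words:} q-Gaussian prior; Spectral likelihood approximation; Degree lower bound; Gordon's inequality

\noindent\textbf{MSC 2010}: 62F15, 41A10, 41A63
\end{abstract}

\section{Introduction}
In a Bayesian inverse problem \cite{stuart}, a prior $\mu$ and a likelihood $f(y|x)$ give the posterior
\begin{align}\label{bayes}
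\mu^y(dx)=\frac{f(y|x)\mu(dx)}{\gamma(y)},\qquad \gamma(y)=\int f(y|x)\mu(dx).
\end{align}
Nagel and Sudret \cite{nagel} proposed to replace $f(y|\cdot)$ by a polynomial, so that posterior moments can be read from its coefficients. Deng and Yang \cite{deng} developed this method for q-Gaussian priors and q-Hermite polynomials. These priors have compact support for $|q|<1$ and tend to the Gaussian as $q\to1$. Their paper studies the convergence of the approximate posterior, for a fixed problem, in Kullback--Leibler divergence and in the total variation and Hellinger metrics. Its truncation estimate suggests that a smaller $|q|$ gives faster convergence. We ask how low the degree can be when the polynomial is chosen in the best possible way, and how much is gained by taking $q<1$.

Most earlier results are upper bounds. Schwab and Stuart \cite{schwab} proved best $N$-term rates for posterior densities. Squared polynomials are used in \cite{cui,westermann}, and \cite{westermann} gives Hellinger rates whose constants depend on the dimension and on the target. It is observed in \cite{nagel} that peaked likelihoods may need many terms. The limitations found in \cite{lu} concern expansions of the forward map, which are exact at degree one for linear problems. We know of no earlier matching bounds that are uniform in the dimension and the forward matrix, even for a Gaussian prior.

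The difficulty is that total variation is an $L^1$ distance, so the best error cannot be read from orthogonal coefficients. Lower bounds in Gaussian $L^1$ are known for bounded functions \cite{dkpz}, but the posterior density with respect to the prior can be arbitrarily large. Gradient estimates also meet an obstacle. The dimension-free Gaussian Bernstein--Markov inequality with factor $\sqrt N$ holds in $L^p$ for $p\ge2$ and fails in $L^1$ \cite{chen}.

We prove that for linear problems, at fixed accuracy on average over the data and for $q$ bounded away from $-1$, the degree is governed by the sum $S$ in the abstract (Corollary \ref{main}). If $N+1$ is below a small multiple of $S$, every polynomial of degree $N$ has mean total variation error almost one or larger (Theorem \ref{lower}). Only the lengths of the columns enter $S$. The angles between them, and hence the rank and the number of observations, change the answer by at most a constant factor. For $q=1$, $S$ is the trace that appears as an intrinsic dimension of importance sampling in \cite{agapiou}.

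The lower bound uses a bounded test function, in the spirit of dual polynomials in approximate degree \cite{bun}. We first extract independent random signs from the prior, a variant of the Bernoulli decomposition \cite{aizenman}. We then choose the frequencies of the test function in random subspaces, as in Kashin's theorem \cite{kashin}, with one subspace for each dyadic block of the spectrum. Gordon's inequality treats all blocks together and avoids a logarithmic loss.

Section 2 collects facts on q-Gaussian distributions, and Section 3 defines the approximation problem. The upper bounds are in Section 4 and the lower bound is in Section 5. Section 6 gives two examples.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm. For $-1<q\le1$ put $R=2/\sqrt{1-q}\in(\sqrt2,\infty]$ and $[k]_q=1+q+\dots+q^{k-1}$, with $[0]_q=0$. The measure $\mu_1$ is the standard Gaussian. For $q<1$, the probability measure $\mu_q$ has density
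\begin{align}\label{density}
f^{(q)}(x)\propto\Big(1-\frac{x^2}{R^2}\Big)^{1/2}\prod_{j\ge1}\Big((1+q^j)^2-\frac{4q^jx^2}{R^2}\Big),\qquad |x|\le R.
\end{align}
The normalized q-Hermite polynomials $H_k$ form an orthonormal basis of $L^2(\mu_q)$, and
\begin{align}\label{rec}
xH_k=[k+1]_q^{1/2}H_{k+1}+[k]_q^{1/2}H_{k-1}.
\end{align}
The q-Mehler kernel is nonnegative \cite{bks}. Thus for $0<r<1$ there is a pair $(X,X')$ with both marginals $\mu_q$ such that
\begin{align}\label{mehler}
\E[H_k(X')\mid X]=r^kH_k(X),\qquad k\ge0.
\end{align}
The law $\mu_q$ is symmetric with variance one. By \eqref{rec} and $0\le[k]_q\le k$, its even moments are at most the Gaussian ones. Expanding the powers, we get for independent $X_i\sim\mu_q$, scalars $t_i$ and vectors $a_i$
\begin{align}\label{moments}
\Big\|\sum t_iX_i\Big\|_{L^{2k}}\le\sqrt{2k}\,|t|,\qquad
\E\Big|\sum X_ia_i\Big|^4\le3\Big(\sum|a_i|^2\Big)^2.
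\end{align}

We use three Gaussian inequalities.
\begin{itemize}
\item[(G1)] \cite{gross} If $G:\R^n\to\R$ is nonzero and $G,\nabla G,zG\in L^2(dz)$, then
\[
\|G\|_2^2\,\KL\big(G^2dz/\|G\|_2^2\,\big\|\,N(0,I)\big)\le2\int|\nabla G+\tfrac12zG|^2dz.
\]
\item[(G2)] \cite{gordon} Let $U_{w,u}$ and $V_{w,u}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\E U_{w,u}U_{w',u'}\ge\E V_{w,u}V_{w',u'}$ always, with equality when $w=w'$. Then $\E\min_w\max_uU_{w,u}\ge\E\min_w\max_uV_{w,u}$.
\item[(G3)] \cite{davidson} A $d\times k$ standard Gaussian matrix with $k\le d$ has norm above $3\sqrt d$ with probability at most $e^{-d/2}$. A centered Gaussian vector in $\R^d$ with covariance at most $I$ has length above $2\sqrt d$ with probability at most $e^{-d/2}$.
\end{itemize}

The first lemma bounds the mean degree of a plane wave. This change from quadratic to linear growth is familiar from Krylov complexity \cite{rabinovici}.

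\begin{Lemma}\label{wave}
Let $c_k(t)=\int e^{itx}H_k(x)\mu_q(dx)$. Then $\sum_kk|c_k(t)|^2\le\min\{t^2,\sqrt2R|t|\}$ for real $t\ne0$.
\end{Lemma}
\begin{proof}
By \eqref{rec}, $c_k'=i([k+1]_q^{1/2}c_{k+1}+[k]_q^{1/2}c_{k-1})$. The derivative of $\sum_{k<j}|c_k|^2$ therefore telescopes to $2[j]_q^{1/2}\operatorname{Re}(ic_j\bar c_{j-1})$. Since $\sum|c_k|^2=1$, we have
\[
u_K:=\sum_k\min\{k,K\}|c_k|^2=\sum_{j=1}^K\Big(1-\sum_{k<j}|c_k|^2\Big).
\]
The Cauchy--Schwarz inequality and $[j]_q\le\min\{j,R^2/2\}$ give $|u_K'|\le\min\{2\sqrt{u_K},\sqrt2R\}$. Integrate from $u_K(0)=0$ and let $K\to\infty$.
\end{proof}

The second lemma shows that, with high probability, a q-Gaussian variable contains a simple random walk. Its two conditions on the walk produce the two terms of the minimum in $S$.

\begin{Lemma}\label{split}
Let $q_*\in(-1,0]$ and $\epsilon\in(0,1/2)$. There is $\kappa=\kappa(q_*,\epsilon)\in(0,1)$ with the following property. If $q\in[q_*,1]$, $k\in\mathbb N$ and $h>0$ satisfy $kh^2\le\kappa^2$ and $kh\le\kappa R$, then $\mu_q$ is the law of
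\[
Z+Bh(\sigma_1+\dots+\sigma_k).
\]
Here $\sigma$ is uniform on $\{\pm1\}^k$ and independent of the pair $(Z,B)$, and $B\in\{0,1\}$ has mean $1-\epsilon$.
\end{Lemma}
\begin{proof}
Put $b=\sqrt{2/\epsilon}$. There is $\zeta\in(0,1/4]$, depending only on $q_*$ and $\epsilon$, such that $J=\{|x|\le\min\{b,(1-2\zeta)R\}\}$ has $\mu_q(J)\ge1-\epsilon/2$. If the minimum is $b$, this is Chebyshev's inequality. Otherwise $R<2b$, so $q$ lies in a fixed compact subset of $(-1,1)$. The density is then uniformly bounded, and the omitted part of the support has length at most $8\zeta b$.

Let $q<1$ and $|x|\le(1-\zeta)R$. Then $1-x^2/R^2\ge\zeta$. The $j$th factor of the product in \eqref{density} is at least $\zeta$ if $q^j\ge0$, and at least $(1+q_*)^2$ otherwise. Moreover $\sum_{j\ge1}8|q|^j/R^2\le4/(1+q_*)$. Hence
\[
|(\log f^{(q)})'(x)|\le K|x|,\qquad K=K(q_*,\epsilon)\ge1.
\]
For $q=1$ this holds for all $x$.

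Take $\kappa\le\zeta$ and $W=h\sum\sigma_l$, so that $|W|\le\zeta R$. Let $Z_0$ be independent of $W$ with law $\mu_q(\cdot\mid J)$. The density of $Z_0+W$ at $x$ is
\[
\frac{\E[f^{(q)}(x-W)1_J(x-W)]}{\mu_q(J)}\le f^{(q)}(x)\frac{\E e^{K|W|(b+|W|)}}{1-\epsilon/2}.
\]
Since $\mathbb P(|W|>\kappa t)\le2e^{-t^2/2}$, the last expectation tends to one as $\kappa\to0$, uniformly in $k$ and $h$. For small $\kappa$ the density is thus at most $f^{(q)}/(1-\epsilon)$. So $\mu_q$ is a mixture of the law of $Z_0+W$, with weight $1-\epsilon$, and another probability measure. Let $B$ indicate the first component.
\end{proof}

\section{Bayesian inversion with polynomial surrogates}
Let $X\in\R^m$ have independent coordinates with law $\mu_q$. The product measure is also written $\mu_q$, and $H_\alpha$ denotes the product basis. The data are
\[
Y=\varphi(X)+\eta\in\R^n,\qquad\eta\sim N(0,\Gamma),
\]
with $\Gamma$ positive definite and $\eta$ independent of $X$. After multiplying by $\Gamma^{-1/2}$, we assume that $\Gamma=I$. Prior means and variances can likewise be absorbed in $\varphi$. Then $f(y|x)=(2\pi)^{-n/2}e^{-|y-\varphi(x)|^2/2}$, and $Y$ has the density $\gamma$ of \eqref{bayes}.

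We assume that $|\varphi(x)-\varphi(x')|\le L_i|x_i-x_i'|$ whenever two points of the prior's support differ only in coordinate $i$. If $\varphi(x)=Ax$ and $A$ has columns $a_i$, we always take $L_i=|a_i|$. Set
\begin{align}\label{S}
S=\sum_{i=1}^mL_i\min\{L_i,R\}.
\end{align}

A \emph{surrogate of degree $N$} is a jointly measurable function $p_y(x)$ such that each $p_y$ is a real polynomial of total degree at most $N$ with $\int p_yd\mu_q=1$. It defines the signed measure $\nu^y=p_y\mu_q$. Nothing is assumed about how $p_y$ is computed. The definition covers normalized projections and least squares fits, on total degree sets or their hyperbolic subsets \cite{deng,nagel}. It also covers squared polynomials.

We use $\TV(\nu,\mu)=\sup_E|\nu(E)-\mu(E)|$. For probability measures we also use $\Hel^2(\nu,\mu)=\frac12\int(\sqrt{d\nu}-\sqrt{d\mu})^2$ and $\KL(\nu\|\mu)=\int\log(d\nu/d\mu)d\nu$. These satisfy \cite{tsybakov}
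\begin{align}\label{metrics}
2\TV^2\le\KL,\qquad2\Hel^2\le\KL,\qquad(1-\Hel^2)^2\le1-\TV^2.
\end{align}
For each of the three choices of $D$, let $N_D(\epsilon)$ be the least degree of a surrogate with
\[
\E\min\{1,D(\nu^Y,\mu^Y)\}\le\epsilon.
\]
For $\Hel$ and $\KL$, only surrogates with $\nu^y\ge0$ are admitted.

\section{Polynomial approximation of the likelihood}
\subsection{Truncated q-Hermite expansions}
Let $\Pi_N$ be the orthogonal projection of $L^2(\mu_q)$ onto polynomials of total degree at most $N$. In this subsection $\|\cdot\|$ is the norm of $L^2(\mu_q)$.

\begin{thm}\label{trunc}
Let $-1<q\le1$, and let $\varphi$ have coordinatewise Lipschitz constants $L_i$. Then
\[
\int\|(I-\Pi_N)f(y|\cdot)\|^2dy\le\frac S{N+1}\int\|f(y|\cdot)\|^2dy.
\]
The surrogate $p_y\propto(\Pi_N\sqrt{f(y|\cdot)})^2$, of degree $2N$, satisfies $\E\Hel^2(\nu^Y,\mu^Y)\le S/(N+1)$.
\end{thm}
\begin{proof}
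Let $s\in\{1/2,1\}$ and $F_y=f(y|\cdot)^s$. For a constant $C_s$,
\[
\int F_y(x)F_y(x')dy=C_se^{-s|\varphi(x)-\varphi(x')|^2/4}.
\]
So $\pi(\alpha)=C_s^{-1}\int(F_y,H_\alpha)^2dy$ is a probability distribution on multi-indices. Obtain $X'$ from $X$ by moving only coordinate $i$ according to \eqref{mehler}. Let $t\sim N(0,sL_i^2/2)$ be independent of both. Then
\begin{align*}
\sum_\alpha\pi(\alpha)(1-r^{\alpha_i})&=1-\E e^{-s|\varphi(X)-\varphi(X')|^2/4}\\
&\le1-\E e^{it(X_i-X_i')}=\E\sum_k(1-r^k)|c_k(t)|^2.
\end{align*}
Divide by $1-r$ and let $r\uparrow1$. Lemma \ref{wave} gives $\sum_\alpha\pi(\alpha)\alpha_i\le L_i\min\{L_i,R\}$. By Markov's inequality, the indices of total degree above $N$ have $\pi$-mass at most $S/(N+1)$. For $s=1$ this is the first claim.

For $s=1/2$ let $g_y=\Pi_NF_y$. It is nonzero because its mean is positive, and $\|g_y\|^2\le\gamma(y)$. We have
\[
1-\Hel^2(\nu^y,\mu^y)=\frac{(|g_y|,F_y)}{\|g_y\|\sqrt{\gamma(y)}}\ge\frac{\|g_y\|^2}{\gamma(y)}.
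\]
Integrating against $\gamma$ proves the second claim, since $C_{1/2}=1$.
\end{proof}

\subsection{A surrogate with small Kullback--Leibler divergence}
For linear maps we cut off the Fourier transform of $\sqrt f$ and then use Taylor polynomials. A related combination appears in \cite{dkn}. The division of the coordinates into an $\ell^1$ part and an $\ell^2$ part follows \cite{montgomery}.

\begin{thm}\label{upper}
There is an absolute constant $C$ such that, for $-1<q\le1$, $\varphi(x)=Ax$ and $N\ge1$, some nonnegative surrogate of degree $2N$ satisfies
\[
\E\min\{1,\KL(\nu^Y\|\mu^Y)\}\le C\,\frac{1+S}N.
\]
\end{thm}
\begin{proof}
We may assume that $N/(1+S)$ exceeds a large absolute constant, since otherwise $p_y=1$ suffices. Let $\psi(\xi)=(2/\pi)^{n/4}e^{-|\xi|^2}$. Write $\E_\xi$ for integration against $\psi^2$, the density of $N(0,I/4)$. Define
\[
\rho(\xi)=\frac1N\sum_{L_i>R}R|a_i\cdot\xi|+\frac2{\sqrt N}\Big(\sum_{L_i\le R}(a_i\cdot\xi)^2\Big)^{1/2},\qquad\chi=(1-8\rho)_+.
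\]
Both the Lipschitz constant of $\rho$ and $(\E_\xi\rho^2)^{1/2}$ are at most $S/N+2\sqrt{S/N}\le3\sqrt{S/N}$.

Let $T_N(t)=\sum_{k\le N}(it)^k/k!$ and $r(t)=e^{-it}T_N(t)-1$. Then $|r(t)|\le2|t|^N/N!$ and $|r'(t)|=|t|^N/N!$. By \eqref{moments} and $|X_i|\le R$, we have $\|\xi\cdot AX\|_{L^{4N}}\le N\rho(\xi)$. As $(N/8)^N/N!\le2^{-N}$,
\begin{align}\label{rem}
\|r(\xi\cdot AX)\|_{L^4}+\|r'(\xi\cdot AX)\|_{L^4}\le3\cdot2^{-N}\qquad\text{if }\rho(\xi)\le1/8.
\end{align}
Set
\[
g(x,y)=(2\pi)^{-n/2}\int\psi(\xi)\chi(\xi)T_N(\xi\cdot Ax)e^{-i\xi\cdot y}d\xi.
\]
This is a polynomial of degree at most $N$ in $x$. It is real because $\psi\chi$ is even. Put $u(x,\xi)=\chi(\xi)(1+r(\xi\cdot Ax))$. Then $G_x(z)=g(x,Ax+z)$ is the unitary Fourier transform of $\psi u(x,\cdot)$, so
\[
w(x):=\int g(x,y)^2dy=\E_\xi|u(x,\xi)|^2.
\]
Since $0\le1-\chi\le8\rho$, \eqref{rem} gives $\E\E_\xi|u-1|^2\le C(S/N+4^{-N})$. Hence $Z:=\E w(X)\ge1/4$. By \eqref{rem} and Minkowski's inequality, also $\|w(X)-\E_\xi\chi^2\|_{L^2}\le C2^{-N}$.

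Let $P$ be the law of $(X,Y)$, and let $Q=Z^{-1}g^2\mu_q(dx)dy$. Because $\nabla\psi=-2\xi\psi$, the function $\nabla G_x+\frac12zG_x$ is the Fourier transform of $-\frac i2\psi\nabla_\xi u$. We apply the chain rule, conditioning on $x$. The marginal term is at most the $\chi^2$ divergence, and (G1) bounds the conditional term. This gives
\[
\KL(Q\|P)\le\frac{\operatorname{Var}w(X)}{Z^2}+\frac1{2Z}\E\E_\xi|\nabla_\xi u|^2.
\]
Almost everywhere, $|\nabla_\xi u|\le|\nabla\chi||1+r|+\chi|Ax||r'|$, and both terms vanish where $\rho>1/8$. By \eqref{moments}, $(\E|AX|^4)^{1/2}\le\sqrt3\sum L_i^2\le\sqrt3(S+S^2)\le4N^2$. Using \eqref{rem} again, we obtain
\[
\KL(Q\|P)\le C(S/N+N^24^{-N})\le C(1+S)/N.
\]

Take $p_y\propto g(\cdot,y)^2$, and $p_y=1$ if this polynomial is zero. Then $\nu^y$ is the conditional law of $x$ under $Q$. Let $\tilde\gamma$ be the density of $y$ under $Q$. The chain rule, now conditioning on $y$, and \eqref{metrics} show that both $\int\KL(\nu^y\|\mu^y)\tilde\gamma\,dy$ and $\int(\sqrt\gamma-\sqrt{\tilde\gamma})^2dy$ are at most $\KL(Q\|P)$. The claim follows from $\gamma\le2\tilde\gamma+2(\sqrt\gamma-\sqrt{\tilde\gamma})^2$.
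\end{proof}

\section{Lower bound analysis}
A trigonometric polynomial is a finite sum $g(z)=\sum\hat g(\xi)e^{i\xi\cdot z}$ with real frequency vectors $\xi$. The Walsh coefficients of a function $F$ on $\{\pm1\}^M$ are $\E_\sigma[F(\sigma)\prod_{l\in E}\sigma_l]$, for $E\subset\{1,\dots,M\}$ and uniform $\sigma$. Each Walsh coefficient of $e^{it\cdot\sigma}$ has modulus at most
\begin{align}\label{walsh}
\prod_l\max\{|\cos t_l|,|\sin t_l|\}\le\exp\Big(-\frac18\sum_l\sin^2(2t_l)\Big),
\end{align}
because $\max\{\cos^2t,\sin^2t\}\le1-\frac14\sin^2(2t)$. We shall build a test function that is close to one on the noise and uses only frequencies for which \eqref{walsh} is exponentially small.

Fix the absolute constants
\[
\theta=\frac1{100},\qquad\alpha_0=\frac\theta{100},\qquad s_0=\frac\theta{125},\qquad c_1=\Big(\frac{s_0\theta}{10}\Big)^2,
\]
and a negative integer power of two $\beta\le c_1/16$. We begin with a bump whose frequencies lie in a thin shell.

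\begin{Lemma}\label{bump}
There is an absolute $c_2>0$ such that for each $k\ge1$ there is a real trigonometric polynomial $\Phi_k$ on $\R^k$ with the following properties.
\begin{itemize}
\item[(a)] Its frequencies $w$ satisfy $\big|2|w|^2/k-1\big|\le\alpha_0$, and $\sum_w|\hat\Phi_k(w)|\le2^{k/2}$.
\item[(b)] $-2e^{-c_2k}\le\Phi_k\le1+2e^{-c_2k}$.
\item[(c)] $\Phi_k(t)\ge1-3e^{-c_2k}$ if $|t|^2\le c_2k$.
\end{itemize}
\end{Lemma}
\begin{proof}
Choose $\rho\in(0,1/2)$ with $\rho\log(e/\rho)\le\alpha_0^2/4$, and put $c_2=\rho/2\le\alpha_0^2/4$. Let $\mathcal B\subset\{\pm1\}^k$ consist of the points with at most $\rho k$ minus signs. Then $|\mathcal B|\le e^{\alpha_0^2k/4}$. Let $F$ be the part of the Walsh expansion of $1_{\mathcal B}$ over the sets with $\big|2|E|/k-1\big|\le\alpha_0$. By Hoeffding's inequality at most $2^{k+1}e^{-\alpha_0^2k/2}$ sets are omitted. Every coefficient has modulus at most $2^{-k}|\mathcal B|$, so $|F-1_{\mathcal B}|\le2e^{-c_2k}$.

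Let $\Phi_k(t)$ be the multilinear polynomial $F$ evaluated at $(\cos t_1,\dots,\cos t_k)$. A set $E$ contributes frequencies with $|w|^2=|E|$, and Parseval's identity with the Cauchy--Schwarz inequality completes (a). Also $\Phi_k(t)=\E F(\tau)$, where the $\tau_i$ are independent signs with $\mathbb P(\tau_i=-1)=\sin^2(t_i/2)$. This gives (b). For $|t|^2\le c_2k$, Markov's inequality gives
\[
\mathbb P(\tau\notin\mathcal B)\le2^{-\rho k}\prod_i\big(1+\sin^2(t_i/2)\big)\le2^{-\rho k}e^{|t|^2/4}\le e^{-c_2k},
\]
which proves (c).
\end{proof}

Consider vectors $b_1,\dots,b_M$ with $|b_l|\le1$. By appending zero coordinates, we may assume that the ambient dimension is at least $2M$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M^{-1}\sum b_lb_l^T$, and fix an orthonormal eigenbasis. Then $\sum\lambda_i\le1$, and $\lambda_i=0$ for $i>M$. Given a power of two $d\ge1/\beta$, put
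\[
d_j=2^jd,\qquad k_j=\beta d_j,\qquad\text{for those }j\ge0\text{ with }d_j<M.
\]
Let $\mathcal V_j$ be spanned by the eigenvectors with indices in $(d_j,2d_j]$, and let $P_j$ be the projection onto it. Note that $\sum k_j\le2\beta M$.

\begin{Lemma}\label{freq}
Suppose that $d$ exceeds a suitable absolute constant and $\sum_{i>d}\lambda_i\ge\theta/2$. There are linear maps $G_j:\R^{k_j}\to\mathcal V_j$ with $\|G_j\|\le3\sqrt{d_j}$ such that
\[
\sum_l\sin^2(s_0b_l\cdot\xi)\ge c_1M
\]
whenever $\xi=\sum_jG_jw_j$ and $\big||w_j|-1\big|\le\alpha_0$ for all $j$.
\end{Lemma}
\begin{proof}
In this proof, $\|\xi\|_p=(M^{-1}\sum_l|b_l\cdot\xi|^p)^{1/p}$ for $p=1,2$. For $\xi_j\in\mathcal V_j$,
\begin{align}\label{blocks}
\Big\|\sum\xi_j\Big\|_1^2\le\Big\|\sum\xi_j\Big\|_2^2\le\sum\lambda_{d_j}|\xi_j|^2,\qquad\sum d_j\lambda_{d_j}\le2.
\end{align}
The last bound follows from $d_j\lambda_{d_j}\le2\sum_{d_j/2<i\le d_j}\lambda_i$. For $u\in[-1,1]^M$ let $v=M^{-1}\sum u_lb_l$ and $v_j=P_jv$. Then $\|\xi\|_1=\max_uv\cdot\xi$. Applying \eqref{blocks} to $\xi_j=t_jv_j/|v_j|$, with $\xi_j=0$ if $v_j=0$, gives
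\begin{align}\label{bessel}
\sum t_j|v_j|\le\Big(\sum\lambda_{d_j}t_j^2\Big)^{1/2}\qquad\text{for all real }t_j.
\end{align}

Take independent standard Gaussian maps $G_j$, vectors $g_j\in\mathcal V_j$ and $h_j\in\R^{k_j}$, and scalars $\zeta_j$. For tuples $w=(w_j)$ of unit vectors define
\[
U_{w,u}=\sum_j(v_j\cdot G_jw_j+\zeta_j|v_j|),\qquad V_{w,u}=\sum_j(v_j\cdot g_j+|v_j|\,h_j\cdot w_j).
\]
Block versions of Gordon's pair of processes also appear in \cite{akhtiamov}. We have
\[
\E U_{w,u}U_{w',u'}-\E V_{w,u}V_{w',u'}=\sum_j(|v_j||v_j'|-v_j\cdot v_j')(1-w_j\cdot w_j').
\]
This is nonnegative and vanishes for $w=w'$, so (G2) applies. Let $Z=\min_w\|\sum G_jw_j\|_1$. Together with \eqref{bessel}, (G2) yields
\[
\E Z\ge\E\Big\|\sum g_j\Big\|_1-\E\Big(\sum\lambda_{d_j}|h_j|^2\Big)^{1/2}-\E\Big(\sum\lambda_{d_j}\zeta_j^2\Big)^{1/2}.
\]
Each subtracted term is at most $(\sum\lambda_{d_j}k_j)^{1/2}\le\sqrt{2\beta}$. With $P=\sum P_j$, the first term is
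\[
\sqrt{\frac2\pi}\frac1M\sum_l|Pb_l|\ge\sqrt{\frac2\pi}\frac1M\sum_l|Pb_l|^2\ge\sqrt{\frac2\pi}\,\frac\theta2.
\]
Hence $\E Z\ge\theta/3$. Evaluating at one fixed $w$ shows that $\E Z^2\le\sum\lambda_i\le1$. By (G3), the event that $\|G_j\|>3\sqrt{d_j}$ for some $j$ contributes at most $(\sum e^{-d_j/2})^{1/2}$ to $\E Z$. For large $d$ we can therefore fix maps with $\|G_j\|\le3\sqrt{d_j}$ and $Z\ge\theta/4$.

For these maps and arbitrary vectors $w_j$, \eqref{blocks} gives $\|\sum G_jw_j\|_2\le\sqrt{18}\max|w_j|$. Let $\xi$ be as in the statement. Then $\|\xi\|_2\le5$. Comparing $w_j$ with $w_j/|w_j|$, we get $\|\xi\|_1\ge\theta/4-\sqrt{18}\,\alpha_0\ge\theta/5$. Since $|\sin t|\ge|t|-t^2/2$,
\[
\frac1M\sum_l|\sin(s_0b_l\cdot\xi)|\ge\frac{s_0\theta}5-\frac{25s_0^2}2=\frac{s_0\theta}{10}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{prop}\label{test}
For $\epsilon\in(0,1/2)$ there is $c_3=c_3(\epsilon)\in(0,1)$ with the following property. If $b_1,\dots,b_M\in\R^n$ satisfy $|b_l|\le1$ and $\sum|b_l|^2\ge\theta M$, then there is a real trigonometric polynomial $g$ on $\R^n$ such that
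\begin{itemize}
\item[(i)] $-\epsilon\le g\le1+\epsilon$;
\item[(ii)] $\E g(t\eta)\ge1-\epsilon$ for $0\le t\le c_3$, where $\eta\sim N(0,I)$;
\item[(iii)] for every $z\in\R^n$, all Walsh coefficients of $\sigma\mapsto g(z-\sum\sigma_lb_l)$ have modulus at most $e^{-c_3M}$.
\end{itemize}
\end{prop}
\begin{proof}
We construct $g$ in the enlarged space and restrict it to $\R^n$. In that space $\eta$ has covariance at most $I$. Let $d$ be a large power of two depending only on $\epsilon$.

Suppose first that $\sum_{i>d}\lambda_i\ge\theta/2$. With the maps of Lemma \ref{freq}, set
\[
g(z)=\prod_j\Phi_{k_j}\Big(\frac{s_0G_j^Tz}{\sqrt{2k_j}}\Big).
\]
By Lemma \ref{bump}(a), each frequency is $s_0\xi/2$ with $\xi$ as in Lemma \ref{freq}, and $\sum|\hat g|\le2^{\beta M}$. By \eqref{walsh}, the coefficients in (iii) are at most $2^{\beta M}e^{-c_1M/8}\le e^{-c_1M/16}$. The sums $\sum e^{-c_2k_j}$ and $\sum e^{-d_j/2}$ tend to zero as $d\to\infty$, uniformly in $M$. So Lemma \ref{bump}(b) gives (i).

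By (G3), $|P_j\eta|^2\le4d_j$ for all $j$, except with probability at most $\sum e^{-d_j/2}$. On this event the argument of $\Phi_{k_j}$ at $z=t\eta$ has squared length at most $18t^2k_j/\beta^2$. For $t\le\beta\sqrt{c_2/18}$, Lemma \ref{bump}(c) then gives $g(t\eta)\ge\prod(1-3e^{-c_2k_j})$. With (i), this proves (ii) for large $d$.

In the remaining case $\lambda_1\ge\theta/(2d)$. Let $e$ be the first eigenvector, let $K=\lceil1/\epsilon\rceil+1$, and set
\[
g(z)=\frac1{K-1}\sum_{0<|r|<K}\Big(1-\frac{|r|}K\Big)\exp\Big(\frac{ir\,e\cdot z}{2K}\Big).
\]
The coefficients are positive with sum one, so $1-|e\cdot z|\le g(z)\le1$. The Fej\'er kernel is nonnegative, so $g\ge-1/(K-1)$. This gives (i), and (ii) for $t\le\epsilon$. For each frequency $\xi$ we have $|2b_l\cdot\xi|\le1$, and hence
\[
\sum_l\sin^2(2b_l\cdot\xi)\ge\frac1{2K^2}\sum_l(b_l\cdot e)^2\ge\frac{\theta M}{4dK^2}.
\]
Now \eqref{walsh} gives (iii). Take $c_3$ small enough for both cases.
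\end{proof}

We can now prove the lower bound.

\begin{thm}\label{lower}
For $q_*\in(-1,0]$ and $\epsilon\in(0,1)$ there is $c=c(q_*,\epsilon)>0$ such that the following holds. Let $q\in[q_*,1]$ and $\varphi(x)=Ax$, where $A$ is any real matrix of any size. If $N+1\le cS$, then every surrogate of degree $N$ satisfies
\[
\E\min\{1,\TV(\nu^Y,\mu^Y)\}\ge1-\epsilon.
\]
\end{thm}
\begin{proof}
It suffices to prove the bound $1-8\epsilon$ for $\epsilon<1/8$. Take $\kappa$ from Lemma \ref{split} and $c_3$ from Proposition \ref{test}. Put $\tau=1/c_3$ and $\ell=\tau/\kappa>1$. Since $S\ge1/c$, we may assume that $S$ is large in terms of $q_*$ and $\epsilon$.

\emph{Step 1: random signs in the prior.} We find deterministic numbers $M\ge S/(8\ell^2)$ and $T\ge\tau$, and a representation
\begin{align}\label{cube}
X=X(\omega,\sigma)=x(\omega)+\sum_{l=1}^M\sigma_lv_l(\omega)\sim\mu_q,
\end{align}
with $\sigma$ uniform on $\{\pm1\}^M$ and independent of $\omega$. The vectors $b_l=Av_l/T$ will satisfy
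\begin{align}\label{good}
|b_l|\le1,\qquad\mathbb P\Big(\sum|b_l|^2\ge\theta M\Big)\ge1-2\epsilon.
\end{align}

Suppose that the coordinates with $L_i\ge\ell$ contribute at least $S/2$ to \eqref{S}. Apply Lemma \ref{split} independently to each of them, with
\[
h_i=\tau/L_i,\qquad k_i=\big\lfloor\min\{L_i^2/\ell^2,RL_i/\ell\}\big\rfloor\ge1.
\]
Both conditions of that lemma hold, and $M=\sum k_i\ge S/(4\ell^2)$. Let $\omega$ consist of the pairs $(Z_i,B_i)$ and the other coordinates, and let $T=\tau$. Coordinate $i$ supplies $k_i$ vectors $b_l$ of length $B_i$. The expected number of zero vectors is $\epsilon M$. So at most $M/2$ of them are zero with probability at least $1-2\epsilon$, and \eqref{good} holds.

Otherwise $\sum_{L_i<\ell}L_i^2\ge S/2$. Collect these coordinates greedily into disjoint groups $I_1,\dots,I_M$ with $\ell^2\le\sum_{i\in I_l}L_i^2<2\ell^2$, leaving a remainder below $\ell^2$. Then $M\ge S/(8\ell^2)$ if $S\ge4\ell^2$. Let $\omega=X'\sim\mu_q$, $z_l=\sum_{i\in I_l}X_i'a_i$ and $T=5\ell$. If $|z_l|\le T$, let $v_l$ agree with $X'$ on $I_l$ and vanish elsewhere. If $|z_l|>T$, let $v_l=0$. Put $x(\omega)=X'-\sum v_l$.

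The groups are independent and symmetric, and $|z_l|$ is unchanged when a group changes sign. So \eqref{cube} has law $\mu_q$. By \eqref{moments}, $\E|z_l|^4\le12\ell^4$, and therefore
\[
\E|b_l|^2\ge\frac1{T^2}\Big(\ell^2-\frac{12\ell^4}{T^2}\Big)=\frac{13}{625}>2\theta.
\]
The variables $|b_l|^2\in[0,1]$ are independent. Chebyshev's inequality gives \eqref{good} for large $S$.

\emph{Step 2: testing the polynomial.} Fix $\omega$ with $\sum|b_l|^2\ge\theta M$, and take $g$ from Proposition \ref{test}. Define
\[
G(\sigma,y)=g\big((y-AX(\omega,\sigma))/T\big).
\]
Since $1/T\le c_3$, property (ii) gives
\begin{align}\label{true}
\int\E_\sigma[G\,f(y|X)]dy=\E g(\eta/T)\ge1-\epsilon.
\end{align}
The map $\sigma\mapsto X(\omega,\sigma)$ is affine, so $p_y(X)$ has at most $\sum_{j\le N}\binom Mj$ nonzero Walsh coefficients. Each has modulus at most $\E_\sigma|p_y(X)|$. We have $(N+1)/M\le8\ell^2c$. For small $c$, the number of these coefficients is thus at most $e^{c_3M/2}$, and $e^{-c_3M/2}\le\epsilon$. By (iii) and Parseval's identity,
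\begin{align}\label{poly}
|\E_\sigma[G\,p_y(X)]|\le\epsilon\,\E_\sigma|p_y(X)|\qquad\text{for every }y.
\end{align}

\emph{Step 3: the total variation error.} Replace $p_y$ by $1$ wherever $\TV(\nu^y,\mu^y)>1$. This does not increase the capped error. It then suffices to bound $\mathcal E=\E\TV(\nu^Y,\mu^Y)\le1$ from below. Put
\[
\Delta_\pm(\omega)=\int\E_\sigma\big(f(y|X)-\gamma(y)p_y(X)\big)_\pm dy.
\]
Both $\nu^y$ and $\mu^y$ have total mass one, so $\E\Delta_+=\E\Delta_-=\mathcal E$. Also $\int\gamma(y)\E_\sigma|p_y(X)|dy\le1+\Delta_++\Delta_-$. For $\omega$ as in Step 2, (i), \eqref{true} and \eqref{poly} give
\[
1-\epsilon\le(1+\epsilon)\Delta_++\epsilon\Delta_-+\epsilon(1+\Delta_++\Delta_-).
\]
This inequality does not involve $g$, so no measurable choice of $g$ is needed. Averaging over $\omega$ and using \eqref{good}, we get $(1-2\epsilon)^2\le(1+4\epsilon)\mathcal E$. Hence $\mathcal E\ge1-8\epsilon$.
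\end{proof}

Theorems \ref{upper} and \ref{lower} determine the optimal degree for all three error measures.

\begin{corollary}\label{main}
Let $q_*\in(-1,0]$, $q\in[q_*,1]$, $\epsilon\in(0,1)$ and $\varphi(x)=Ax$. For $D\in\{\TV,\Hel,\KL\}$,
\[
c(q_*,\epsilon)(1+S)\le1+N_D(\epsilon)\le C\epsilon^{-2}(1+S),
\]
where $c(q_*,\epsilon)>0$ and $C$ is absolute.
\end{corollary}
\begin{proof}
By \eqref{metrics}, $\min\{1,D\}\le\min\{1,\KL\}^{1/2}$ for nonnegative surrogates. Theorem \ref{upper} and Jensen's inequality give the upper bound.

Apply Theorem \ref{lower} with $\epsilon'=(1-\epsilon)^2/4$, and let $N+1\le cS$. The capped mean total variation error is at least $1-\epsilon'>\epsilon$. For a nonnegative surrogate, \eqref{metrics} gives $1-\Hel^2\le\sqrt{2(1-\TV)}$. Thus $\E\Hel^2\ge1-\sqrt{2\epsilon'}>\epsilon$. Both $\Hel$ and $\min\{1,\KL\}$ are at least $\Hel^2$. So $1+N_D(\epsilon)\ge\max\{1,cS\}$ in each case.
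\end{proof}

\begin{remark}
Fix $L_1,\dots,L_m$, and let $q\ge q_*$. By Theorems \ref{trunc} and \ref{lower}, the worst value of $1+N_{\Hel}(\epsilon)$ over all maps with these Lipschitz constants has order $1+S$. Every linear map with these column lengths attains that order. We do not prove a lower bound for individual nonlinear maps.
\end{remark}

\begin{remark}
The dependence on $q_*$ is necessary. Take $m=n=1$ and $A=L\ge1$, so that $S\ge L$. As $q\downarrow-1$, $\mu_q$ is supported in $[-2,2]$ and converges to the uniform law on $\{\pm1\}$, because $\operatorname{Var}(X^2)=1+q$. The normalized linear interpolant of $f(y|\cdot)$ at $\pm1$ then has total variation error tending to zero for each $y$. So degree one eventually suffices in total variation, however large $L$ is.
\end{remark}

\section{Examples}
Here the noise is $\delta\eta$ with $\eta$ standard Gaussian and $0<\delta\le1$. We fix $\epsilon$ and $q_*$, take $q\ge q_*$, and write $N$ for any of the three optimal degrees.

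\subsection{One observation or many}
Compare the observation of every parameter, $Y=X+\delta\eta$, with the scalar observation $Y=X_1+\dots+X_m+\delta\eta$. In both problems $L_i=1/\delta$, so in both
\[
1+N\asymp m\min\Big\{\frac1{\delta^2},\ \frac1{\delta\sqrt{1-q}}\Big\}.
\]
The second likelihood depends on a single linear combination of the parameters. It still needs degree of order $m$ at $\delta=1$. A total degree basis of that order has exponentially many elements in $m$.

\subsection{Loss of the advantage of a bounded prior}
Let $Y=m^{-1/2}(X_1+\dots+X_m)+\delta\eta$. The signal has variance one for every $m$, and
\[
1+N\asymp\min\Big\{\frac1{\delta^2},\ \frac1\delta\sqrt{\frac m{1-q}}\Big\}.
\]
For fixed $m$ and $q<1$, the bounded prior lowers the degree from order $\delta^{-2}$ to order $\delta^{-1}$. This supports the advantage over the Gaussian prior suggested in \cite{deng}. Once $m\ge(1-q)\delta^{-2}$, the advantage is at most a constant factor, whichever polynomial is used.

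\section*{Conclusions}
For linear inverse problems with Gaussian noise and a product q-Gaussian prior, with $q$ bounded away from $-1$, the column lengths determine the order of the degree needed at fixed mean accuracy. A parameter costs $L_i^2$ until $L_i$ reaches the radius $R$ of the prior's support, and $RL_i$ after that. In the Hellinger metric, squaring the truncated q-Hermite expansion of $\sqrt f$ attains this order, so other ways of fitting the polynomial can save only a constant factor. The sharp dependence on $\epsilon$ and the optimal degree for a given nonlinear map are not determined here.

\end{document}
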